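# Bounding Gradient Alignment in Multi-Source Mixture Models for a Simpler Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture models forecast from several data sources by training one predictor per source together with a weighting network. This paper revisits Theorem 4.3 of Guo [1], which gives one convergence bound for direct training of such a model and one for equal-weighted, or impartial, training. We show that the direct bound is false, so the theorem cannot be proved as printed. On a two-sample dataset its left side is 1 and its right side is 0, for all step sizes and horizons. We then prove the impartial bound at full strength, and a corrected direct bound, from one short lemma on the alignment between update and gradient. Further examples show that the weaker dependence on posterior weights in the corrected bound is unavoidable.

## 1 Introduction

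Forecasting systems often combine several time series whose relevance to the target changes over time. Guo [1] models them with a neural mixture and proposes to train the sources with equal weights before learning their combination. The main theorem of [1] supports this proposal by bounding the average squared gradient of each source's own loss under the two training schemes.

**Challenges.** The proof in [1] treats the schemes in separate derivations. Each ends by optimizing the step size with the final loss held fixed, although that loss depends on the step size. Moreover, direct training weights each sample differently, and positive weights can reverse the direction of an average gradient.

**Contributions.** Our results are the following.

(1) We disprove the direct bound. No change of its constants, or of its power of the posterior weight, repairs it.

(2) We prove the impartial bound with its original constant and its original loss difference. The proof covers the step size of [1], and also an explicit step size that needs no tuning argument.

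(3) We obtain a corrected direct bound from the same lemma, and show that each way in which it is weaker than the printed bound is necessary.

No result of [1] is used in the proofs.

## 2 Related work

**Nonconvex Stochastic Gradient Descent.** The standard analysis sums the smoothness inequality and then tunes a constant step [2, 3]. Its bound involves the gap to the optimal loss, whereas [1] uses the smaller decrease actually achieved. [4] studied the expected one-step gain guaranteed by smoothness, and [5] obtained convergence rates from steps that maximize the guaranteed gain.

Our explicit step follows that idea. The resulting summation is a stochastic form of Zoutendijk's classical argument [6, Section 3.2]. These ingredients are not new. The simplification comes from applying them once, to a quantity that covers both training schemes. We know of no earlier correction or second proof of the theorem of [1].

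**Biased Updates and Mixture Models.** Posterior-weighted gradients go back at least to [7], and [8] studied the loss of training signal when the weights vanish. [9] proved error floors for biased SGD and showed their tightness at points where the biased update is zero. Our first counterexample realizes this mechanism inside the mixture model, at a point where the error term of [1] is also zero.

## 3 Problem and Model

### 3.1 Model Structure

There are $S$ sources and a finite set of training samples indexed by $t$. We write $\mathbb E_t$ for the uniform average over samples at fixed parameters.

The *representation module* of source $k$ has parameters $\eta_k$. Its *prediction module*, with parameters $\omega_k$, assigns density $p_{k,t}>0$ to the target. The *weight module* maps each representation to a logit and returns softmax weights $a_{k,t}$. All parameters together form $\Theta$.

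Fix a source $s$ and let $\Theta_s=(\omega_s,\eta_s)$. Define

$$
\pi_{k,t}=\frac{a_{k,t}p_{k,t}}{\sum_j a_{j,t}p_{j,t}},\qquad
\mathbf g_t=(\mathbf g_{\omega,t},\mathbf g_{\eta,t})=-\nabla_{\Theta_s}\log p_{s,t},\qquad
\mathbf d_t=-\sum_k\pi_{k,t}\nabla_{\eta_s}\log a_{k,t},
$$

and abbreviate $\pi_t=\pi_{s,t}$. The loss of source $s$ is $\mathcal L_s=-\mathbb E_t\log p_{s,t}$, with gradient $\mathcal G=\mathbb E_t\mathbf g_t$.

Direct learning differentiates $-\log\sum_k a_{k,t}p_{k,t}$, whose gradient is $-\sum_k\pi_{k,t}\nabla\log(a_{k,t}p_{k,t})$. The impartial phase differentiates $-\frac1S\sum_k\log p_{k,t}$. The updates to $\Theta_s$ are therefore

$$
\text{Direct: }\ \mathbf u_t=\pi_t\mathbf g_t+(0,\mathbf d_t),\qquad
\text{Impartial phase: }\ \mathbf u_t=\mathbf g_t/S. \tag{1}
$$

Step $i$ draws a fresh uniform sample $t_i$ and sets $\Theta_{s,i+1}=\Theta_{s,i}-\gamma_i\mathbf u_{t_i}(\Theta_i)$. The other parameters take their own SGD steps. The initial point is fixed, $\mathbb E$ averages over the draws, and a subscript $i$ denotes evaluation at $\Theta_i$.

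### 3.2 Problem Statement

We use the two assumptions of [1], with $G,L>0$. The second appears in the proof given there.

- **(A1)** Each of $\mathbb E_t\|\mathbf g_{\omega,t}\|^2$, $\mathbb E_t\|\mathbf g_{\eta,t}\|^2$ and $\mathbb E_t\|\mathbf d_t\|^2$ is at most $G^2$.
- **(A2)** $\mathcal L_s$ is $L$-smooth. In particular, $\mathcal L_s(x+v)\le\mathcal L_s(x)+\langle\nabla\mathcal L_s(x),v\rangle+\frac L2\|v\|^2$.

For a horizon $I\ge1$, let $\pi^*>0$ be the minimum of $\pi_t$ over samples, runs and steps $i<I$. Put

$$
\Delta=\mathcal L_{s,0}-\mathbb E\mathcal L_{s,I},\qquad
A=\frac1I\sum_{i<I}\mathbb E\|\mathcal G_i\|^2,\qquad
D=\frac1I\sum_{i<I}\mathbb E\big\|(\mathbb E_t\mathbf g_{\eta,t}-\mathbb E_t\mathbf d_t)_i\big\|^2 .
$$

Theorem 4.3 of [1] asserts the following, for step sizes chosen in its proof:

$$
\text{Direct: }\quad A\le\sqrt{10}\,G\sqrt{\frac{L\Delta}{I\pi^*}}+\frac D2, \tag{2}
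$$

$$
\text{Impartial phase: }\quad A\le 2G\sqrt{\frac{L\Delta}{I}}. \tag{3}
$$

## 4 Direct and Phased Learning

### 4.1 Issues with the Direct Bound

**Proposition 4.1.** *There is a model with two sources and two samples, satisfying (A1) and (A2) at every parameter value, for which direct learning gives*

$$A=1,\qquad \Delta=D=0,\qquad \pi^*=\tfrac14$$

*for every horizon and every sequence of step sizes. Hence Eq. 2 is false.*

(The proof is in Sec. 5.2.)

Two steps of the derivation in [1] fail. First, it uses $\langle\mathcal G,\mathbb E_t[\pi_t\mathbf g_t]\rangle\ge(\min_t\pi_t)\|\mathcal G\|^2$, which in our example reads $-1\ge\frac14$. Second, when the summed inequality is divided by $\pi^*$, only one of three terms receives the factor $1/\pi^*$.

The first step overlooks the covariance between posterior weights and gradients. We record it as

$$
\mathbf c=\mathbb E_t[\pi_t\mathbf g_t]-(\mathbb E_t\pi_t)\,\mathcal G,\qquad
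C=-\frac1I\sum_{i<I}\mathbb E\langle\mathcal G_i,\mathbf c_i\rangle .
$$

### 4.2 One Argument for Both Schemes

Define the *alignment* $m=\langle\mathcal G,\mathbb E_t\mathbf u_t\rangle$. Smoothness controls this number whether or not the update is biased. (Appendix A contains the proofs for this part.)

**Lemma 4.2.** *Assume (A2) and $\mathbb E_t\|\mathbf u_t\|^2\le M$, with $M>0$. Use either*

- *(a) the explicit steps $\gamma_i=\max(m_i,0)/(LM)$, or*
- *(b) a constant step $\gamma>0$ satisfying $\gamma^2=2\Delta/(LMI)$.*

*Then $\Delta\ge0$ and*

$$
\frac1I\sum_{i<I}\mathbb E\,m_i\le\sqrt{\frac{2LM\Delta}{I}} . \tag{4}
$$

It remains only to read off $M$ and $m$ from Eq. 1.

**Theorem 4.3.** *Assume (A1) and (A2). Use rule (a) or (b), with $M=5G^2$ for direct learning and $M=2G^2/S^2$ for the impartial phase. Then*

$$
\text{Direct: }\quad A\le\frac1{\pi^*}\left(\sqrt{10}\,G\sqrt{\frac{L\Delta}{I}}+\frac D4+C\right), \tag{5}
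$$

$$
\text{Impartial phase: }\quad A\le 2G\sqrt{\frac{L\Delta}{I}}. \tag{6}
$$

Eq. 6 is exactly Eq. 3. In the impartial phase, rule (b) reads $\gamma=\frac SG\sqrt{\Delta/(LI)}$, which is the step selected in [1]. Thus this half of the theorem is proved with no change to its hypotheses, algorithm or conclusion.

Rule (b) is an implicit equation, since $\Delta$ depends on $\gamma$. Its solvability is taken for granted in [1], and we address it in Appendix B. Rule (a) avoids the question: it is always defined, and one infinite run satisfies the bound at every horizon.

The qualitative comparison in [1] survives the correction. The impartial guarantee is free of posterior weights, while the direct guarantee deteriorates when they are small and has residual terms that need not decay.

## 5 Counterexamples

In this section, we prove Proposition 4.1 and examine each term of Eq. 5. All calculations are exact.

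### 5.1 Setup

Take $S=2$, $s=1$ and targets $y_t=0$. Source 2 predicts $\mathcal N(0,1)$ and has logit $0$.

Source 1 has scalar parameters $(\omega,\eta)$, initialized at $(0,0)$. Its encoder returns two coordinates $(h_t(\eta),\phi_t(\eta))$, where any coefficients that vary with $t$ are input features. Its logit is $\phi_t$. It predicts $\mathcal N(0,e^{2\ell_t})$, where $\ell_t$ is $h_t$ plus a function of $\omega$. These choices are allowed in [1], which leaves the module functions unrestricted.

With $\sigma(x)=1/(1+e^{-x})$, we have $-\log p_{1,t}=\ell_t+\text{const}$ and

$$
a_{1,t}=\sigma(\phi_t),\qquad \pi_t=\sigma(\phi_t-\ell_t),\qquad
\mathbf g_t=\nabla\ell_t,\qquad \mathbf d_t=(a_{1,t}-\pi_t)\,\partial_\eta\phi_t . \tag{7}
$$

In particular, $|\mathbf d_t|\le|\partial_\eta\phi_t|$.

The examples do not depend on freezing the remaining modules. Any of them can be given a trainable parameter $\xi$, initialized at $0$, by adding $1-\cos\xi$ to its output. Every sample gradient in $\xi$ vanishes there, so $\xi$ never moves.

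### 5.2 Results

**Failure of the Printed Bound (Proof of Proposition 4.1).** Take two samples with

$$
\begin{aligned}
\ell_1&=\log3+7\sin\eta+1-\cos\omega, & \phi_1&=-7\sin\eta,\\
\ell_2&=-\log3-5\sin\eta+1-\cos\omega, & \phi_2&=-15\sin\eta .
\end{aligned}
$$

Then $\mathcal L_s=\sin\eta-\cos\omega+\text{const}$, and the assumptions hold everywhere with $L=1$ and $G=16$. At the initial point, $a_{1,t}=\frac12$ and $\mathbf g_{\omega,t}=0$. Eq. 7 gives the remaining values.

| Sample | $\pi_t$ | $\mathbf g_{\eta,t}$ | $\mathbf d_t$ | $\pi_t\mathbf g_{\eta,t}+\mathbf d_t$ |
|---|---|---|---|---|
| 1 | $1/4$ | $7$ | $-7/4$ | $0$ |
| 2 | $3/4$ | $-5$ | $15/4$ | $0$ |
| Mean | $1/2$ | $1$ | $1$ | $0$ |

Both samples give the zero update. The parameters therefore never move, so $\Delta=0$ and $\pi^*=\frac14$. The last row gives $A=1$ and $D=0$. ∎

Consequently, no bound that vanishes when $\Delta=D=0$ can hold. In particular, $C$ cannot be removed from Eq. 5. Here $C=\frac32$.

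**Failure at a Positive Tuned Step.** One might restrict Eq. 2 to runs where the direct step of [1], given by $\gamma^2=2\Delta/(5LG^2I\pi^*)$, is strictly positive. This does not save it.

Change the logits above to $-6.6\sin\eta$ and $-15.4\sin\eta$, and take $I=1$. Both updates become $(0,\frac1{10})$, so $A=1$, $D=\frac1{100}$ and $\Delta=\sin(\gamma/10)$. The step equation is $160\gamma^2=\sin(\gamma/10)$. It has a positive root by the intermediate value theorem, and every positive root is at most $1/1600$. The right side of Eq. 2 is then $1280\gamma+0.005\le0.805<A$.

For the last two examples, take $I=1$ and $0<p\le\frac14$. Set $\kappa=\log\frac{1-p}{p}$ and $b=(\frac12-p)^{-1}\le4$. Both examples have $L=1$, $G=4$, $\pi^*=p$ and $C=0$.

**Sharpness of the First Term.** Take two samples with

$$\ell_t=\kappa+\omega+\sqrt{1+\eta^2}-1,\qquad \phi_t=\pm b\eta.$$

Initially $\mathbf g_t=(1,0)$ and $\mathbf u_t=(p,\pm1)$, so $A=1$ and $D=0$. Cauchy–Schwarz gives $\gamma p+\sqrt{1-p^2}\le\sqrt{1+\gamma^2}$. Hence, for every step $\gamma$,

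$$\Delta=\gamma p+1-\sqrt{1+\gamma^2}\le1-\sqrt{1-p^2}\le p^2 .$$

The coefficient of $G\sqrt{L\Delta/I}$ must therefore be at least $1/(4\pi^*)$. The order $1/\sqrt{\pi^*}$ in Eq. 2 is impossible even when the covariance is zero.

**Sharpness of the Second Term.** Take one sample with

$$\ell=\kappa+\omega+\sqrt p\,\eta,\qquad \phi=-b\sqrt p\,(1+p)\,\eta.$$

Initially $\mathbf g=(1,\sqrt p)$, $\mathbf d=-\sqrt p\,(1+p)$ and $\mathbf u=(p,-\sqrt p)$. The loss is affine and $\langle\mathbf g,\mathbf u\rangle=0$, so $\Delta=0$ for every step. Meanwhile $A=1+p$ and $D=p(2+p)^2$. The coefficient of $D$ must be at least $A/D$, which is asymptotic to $1/(4\pi^*)$ as $p\to0$. This matches Eq. 5, including the constant.

## 6 Conclusion

One bound on the alignment replaces the two derivations of [1]. It gives the impartial half of the theorem exactly. The direct half is false as printed, and we prove a corrected form with a covariance term and the optimal order in $\pi^*$.

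A limitation is that the step rules are analytical devices. Like the steps in [1], they depend on the chosen source and on $L$ and $G$. Rule (a) also needs full-data averages.

## Appendix A: Proofs

**Lemma 4.2.** *Under (A2), $\mathbb E_t\|\mathbf u_t\|^2\le M$, and rule (a) or (b), we have $\Delta\ge0$ and $\frac1I\sum_{i<I}\mathbb E m_i\le\sqrt{2LM\Delta/I}$.*

*Proof.* Let $\delta_i=\mathcal L_{s,i}-\mathbb E[\mathcal L_{s,i+1}\mid\Theta_i]$, so that $\sum_{i<I}\mathbb E\delta_i=\Delta$. By (A2),

$$
\delta_i\ge\gamma_im_i-\tfrac12LM\gamma_i^2 . \tag{8}
$$

Under (a), the right side equals $\max(m_i,0)^2/(2LM)$. Hence $\delta_i\ge0$ and $m_i\le\sqrt{2LM\delta_i}$. Averaging over steps and draws gives the claim, since the square root is concave.

Under (b), $\Delta=\frac12LMI\gamma^2>0$. Summing Eq. 8 in expectation gives $\frac1I\sum_{i<I}\mathbb E m_i\le LM\gamma=\sqrt{2LM\Delta/I}$. ∎

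**Theorem 4.3.** *Under (A1), (A2), and rule (a) or (b), the impartial phase with $M=2G^2/S^2$ satisfies Eq. 6, and direct learning with $M=5G^2$ satisfies Eq. 5.*

*Proof.*

*Impartial phase.* Here $\mathbb E_t\|\mathbf u_t\|^2\le2G^2/S^2$ and $m=\|\mathcal G\|^2/S$. Eq. 4 multiplied by $S$ is Eq. 6.

*Direct learning.* Since $0<\pi_t\le1$,

$$\mathbb E_t\|\mathbf u_t\|^2\le\mathbb E_t\big[\|\mathbf g_{\omega,t}\|^2+2\|\mathbf g_{\eta,t}\|^2+2\|\mathbf d_t\|^2\big]\le5G^2.$$

By Eq. 1 and the inequality $\langle x,y\rangle\ge-\frac14\|x-y\|^2$, at every step $i<I$ we have

$$
\begin{aligned}
m&=(\mathbb E_t\pi_t)\|\mathcal G\|^2+\langle\mathcal G,\mathbf c\rangle+\langle\mathbb E_t\mathbf g_{\eta,t},\mathbb E_t\mathbf d_t\rangle\\
&\ge\pi^*\|\mathcal G\|^2+\langle\mathcal G,\mathbf c\rangle-\tfrac14\|\mathbb E_t\mathbf g_{\eta,t}-\mathbb E_t\mathbf d_t\|^2 .
\end{aligned}
$$

The left side of Eq. 4 is therefore at least $\pi^*A-C-D/4$, which gives Eq. 5. ∎

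## Appendix B: Additional Details on Constant Steps

This appendix is not needed for Theorem 4.3. It shows that a constant step covered by the theorem always exists when the sample gradients are continuous in $\Theta$.

If $m_0\le0$, rule (a) itself gives the constant step $0$. In the impartial phase this happens only when the initial point is already stationary.

If $m_0>0$, let $\psi(\gamma)=\Delta(\gamma)-\frac12LMI\gamma^2$, where $\Delta(\gamma)$ is the loss decrease under the constant step $\gamma$. This function is continuous, being a finite average over sample sequences. Summing Eq. 8 gives

$$\psi(\gamma)\ge\gamma\Big(\sum_{i<I}\mathbb E m_i-LMI\gamma\Big).$$

The bracket tends to $Im_0>0$ as $\gamma\downarrow0$, so $\psi$ is positive for small $\gamma>0$.

On the other hand, (A1) gives $\|\mathcal G\|\le\sqrt2\,G$ everywhere, and each step has expected length at most $\gamma\sqrt M$. Thus $\Delta(\gamma)\le\sqrt{2M}\,GI\gamma$, and $\psi$ is negative for large $\gamma$. By the intermediate value theorem, $\psi$ has a positive zero, which is a step satisfying rule (b). ∎
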